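# Optimality Certificates for Quadratic Closed-Loop Control: A Sample-Complexity Staircase under Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian certificates for quadratic control bound the cost of a controller, but do not say how much of it a better controller would remove. We study how many disturbance trajectories are needed to certify this optimality gap. The plant is linear and the horizon is $T$. Disturbance trajectories are centered Gaussian with unknown covariance. Temporal correlation is arbitrary, provided the spectrum lies in a known interval $[1/\kappa,1]$.

For a linear controller with bounded closed-loop gain and gap $\Delta$, any $c>1$ and any $0<\epsilon\le T$, we compute a confidence bound $\Delta\le U\le c\Delta+\epsilon$ from $O(T\max\{\epsilon^{-1},\epsilon^{-2/k}\})$ trajectories. Here $k\ge2$ is an explicit integer determined by $c$ and $\kappa$. For plants with fewer inputs than states, long horizons, and $\epsilon$ below a small multiple of $T$, this rate is optimal up to a constant. The lower bound holds for the standard LQR controller, even if it may be replaced by a learned linear controller.

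At a small fixed tolerance per time step, the sample complexity for these plants therefore climbs the staircase $1,T^{1/3},T^{1/2},T^{3/5},\dots$ as $c$ decreases, and we locate every step exactly. Learning a near-optimal linear controller needs at least order $T$ trajectories, as does certification without the spectral floor. For a stabilizing static gain and $c$ strictly between steps, the upper bounds persist when the plant is an unknown member of a compact controllable family.

## 1 Introduction

Controllers are increasingly selected from recorded data, and the records are often few. A batch process or a repeated maneuver yields a handful of long trajectories, along which the disturbances need be neither white nor stationary. Herceg [1] studies this situation for linear plants with quadratic cost. That paper combines System Level Synthesis (SLS) [2] with PAC-Bayes theory to bound the cost of the deployed controller under Gaussian disturbances with arbitrary covariance.

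A cost bound leaves the design decision open. To choose between deploying, redesigning and collecting more data, one needs the *optimality gap*: the excess cost over the best causal controller for the true disturbance law. In the experiments of [1], a controller learned from ten trajectories performs about as well as an oracle baseline. That comparison uses the true covariance. Can near-optimality be established from the data alone?

One could learn the optimal controller and compare with it. However, it has order $T^2$ coefficients, and learning it can require order $T$ trajectories. We show that the gap can be certified long before that. For well-conditioned disturbances, a number of trajectories independent of $T$ determines the gap up to a constant factor and a small error per time step. Tighter factors become available only in jumps, at the sample sizes $T^{1-2/k}$.

**Related work.** PAC-Bayesian control [1, 3, 4, 5] certifies costs. Suboptimality analyses such as [6, 7] concern a particular synthesis method and become informative once the model or disturbance law is accurately estimated. Control performance assessment [8, 9] compares an operating loop with a minimum-variance or LQG benchmark, typically by fitting a time-series model. Gap estimates in stochastic programming [10] use the empirical optimum.

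The closest results are statistical. Explained variance in regression [11, 12] and optimal values in linear bandits [13] can be estimated from too few samples to learn a predictor. Lu [14] recently found sharp rates for a regression coefficient with unknown covariance in the proportional regime. Our estimator uses the polynomial approximation of the inverse covariance from Kong and Valiant [12] and the cycle statistics of [15, 16]. Applying the degree-$k$ bound of [12] at each time step would require $T^{1-1/k}$ trajectories, hence at least $\sqrt T$. We obtain $T^{1-2/k}$ by controlling the errors of all time steps jointly.

The exponent $1-2/k$ also appears for spectral moments of unrestricted matrices [15, 16], and our case $k=2$ parallels the covariance test of Cai and Ma [17]. Moment matching and its duality with polynomial approximation are established lower-bound tools [12, 18], recently applied to randomly rotated spectra in [19, 20]. Here we need both the exponent and the critical approximation factor exactly. We obtain them by replacing one $2\times2$ covariance block at a time.

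**Contributions.** (i) We construct explicit gap certificates whose statistical error is governed by the closed-loop sensitivity coefficient of [1]. (ii) For plants with fewer inputs than states, we prove a matching lower bound for every factor $c>1$, with no logarithmic loss. (iii) For the same plants, we separate certification from learning and show that a spectral floor is necessary for sublinear certification. (iv) For static gains, we extend the upper bounds to unknown controllable plants observed in closed loop.

## 2 Certification Setup and Quadratic SLS Losses

### 2.1 Optimality certificates

Consider
$$\bar x_{t+1}=A\bar x_t+B\bar u_t+\bar w_t,\qquad t=0,\dots,T-1,$$
with $\bar x_t\in\mathbb R^{n_x}$ and $\bar u_t\in\mathbb R^{n_u}$. Let $y$ be the weighted state-input trajectory, so that the loss is
$$\|y\|^2=\sum_{t<T}(\bar x_t^\top Q\bar x_t+\bar u_t^\top R\bar u_t)+\bar x_T^\top P\bar x_T .$$

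**Assumption 1.** The pair $(A,B)$ is stabilizable, $B\ne0$, and $Q,R,P\succ0$. These matrices do not depend on $T$ and are known, except that $(A,B)$ is unknown in Theorem 12.

Stack $w=(\bar x_0,\bar w_0,\dots,\bar w_{T-1})\in\mathbb R^d$, where $d=(T+1)n_x$, and number its blocks $0,\dots,T$. Let $\mathcal F_t$ be generated by blocks $0,\dots,t$. A policy is causal if $\bar u_t$ is $\mathcal F_t$-measurable. We observe i.i.d. trajectories $w_1,\dots,w_n\sim\mathcal N(0,\Sigma)$, with $\Sigma$ an unknown element of
$$\mathcal S_\kappa:=\{\Sigma\succ0:\ \kappa^{-1}I\preceq\Sigma\preceq I\},\qquad 1<\kappa\le\infty .$$
The case $\kappa=\infty$ imposes only a scale bound, as in the data-driven certificate of [1].

A linear closed-loop response has the form $y=M(\alpha)w$ and risk $L(\alpha)=\mathbb E\|y\|^2$. We choose coordinates below so that $\alpha=0$ is the finite-horizon LQR controller. The gap is
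$$\Delta(\alpha):=L(\alpha)-L^\star,$$
where $L^\star$ is the least risk of any causal policy, linear or not, designed with knowledge of $\Sigma$.

For $c>1$ and $\epsilon>0$, a statistic $U$ is a *$(c,\epsilon)$-certificate* for $\alpha$ with confidence $1-\delta$ if
$$\mathbb P\big(\Delta(\alpha)\le U\le c\,\Delta(\alpha)+\epsilon\big)\ge1-\delta\qquad\text{for all }\Sigma\in\mathcal S_\kappa .$$
For finite $\kappa$, set $c_1=\infty$ and
$$c_k=c_k(\kappa):=\left(\frac{1+q^{k-1}}{1-q^{k-1}}\right)^2,\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad k\ge2 .$$
Thus $c_2=\kappa$, $c_3=(\kappa+1)^2/(4\kappa)$, and $c_k\downarrow1$.

**Theorem 2 (Sample-complexity staircase).** *Suppose Assumption 1 holds and fix $c>1$. Define $k$ by $c_k\le c<c_{k-1}$ if $\kappa<\infty$, and put $k=\infty$ if $\kappa=\infty$. Let*
$$n^\star:=T\max\{\epsilon^{-1},\ \epsilon^{-2/k}\}.$$

*(i) For all $\Gamma>0$ and $\delta\in(0,1)$ there is $C=C(n_x,\kappa,c,\Gamma,\delta)$ with the following property. If $0<\epsilon\le T$ and $n\ge Cn^\star$, then every fixed response with $\|M(\alpha)\|_{\rm op}\le\Gamma$ has a polynomial-time $(c,\epsilon)$-certificate with confidence $1-\delta$.*

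*If also $n_u<n_x$, there are $\gamma_0,T_0>0$, depending only on the plant, the weights, $\kappa$ and $c$, such that the following hold for $T\ge T_0$ and $0<\epsilon\le\gamma_0T$.*

*(ii) Suppose an algorithm outputs a linear response $\widehat\alpha$ and a number $U$ such that, for every $\Sigma\in\mathcal S_\kappa$,*
$$\mathbb P\big(\Delta(\widehat\alpha)\le U\le c\,\Delta(0)+\epsilon\big)\ge0.9. \tag{1}$$
*Then $n\ge\gamma_0n^\star$.*

*(iii) Suppose an algorithm outputs a linear response with $\mathbb P(\Delta(\widehat\alpha)\le\epsilon)\ge0.9$ for every $\Sigma\in\mathcal S_\kappa$. Then $n\ge\gamma_0T^2/\epsilon$.*

The LQR response has bounded gain by Lemma 3. Taking $\widehat\alpha=0$ in (ii) therefore shows that certifying it has sample complexity $\Theta(n^\star)$.

### 2.2 System Level Synthesis in Riccati coordinates

Let $P_T=P$, and define
$$\Lambda_t=R+B^\top P_{t+1}B,\qquad K_t=-\Lambda_t^{-1}B^\top P_{t+1}A,$$
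$$P_t=Q+K_t^\top RK_t+(A+BK_t)^\top P_{t+1}(A+BK_t).$$
In terms of $\xi_t:=\Lambda_t^{1/2}(\bar u_t-K_t\bar x_t)$, the weighted trajectory is $y=M_0w+N\xi$ for fixed matrices $M_0,N$. Causal policies correspond to adapted sequences $\xi$.

Let $\mathcal C$ be the space of $Tn_u\times d$ matrices whose block $(t,s)$ vanishes for $s>t$. Let $[\cdot]_+$ be the projection onto $\mathcal C$ for the Frobenius inner product. Linear responses are exactly those with $\xi=\alpha w$ and $\alpha\in\mathcal C$, so $M(\alpha)=M_0+N\alpha$. These are the nullspace coordinates of [1] in a particular basis.

Put $Z_0:=N^\top M_0$. The next two statements follow from the usual completion of squares (compare [21]).

**Lemma 3 (Nominal response).** *We have $N^\top N=I$ and $[Z_0]_+=0$. There are $\Gamma_0,\zeta>0$, independent of $T$, with $\|M_0\|_{\rm op}\le\Gamma_0$ and $\|Z_0\|_F^2\ge\zeta T$.*

*Proof.* Telescoping $\bar x_t^\top P_t\bar x_t$ gives
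$$\|y\|^2=\bar x_0^\top P_0\bar x_0+\sum_{t<T}\Big(\|\xi_t\|^2+2\bar w_t^\top P_{t+1}(A\bar x_t+B\bar u_t)+\bar w_t^\top P_{t+1}\bar w_t\Big).$$
Setting $w=0$ shows $N^\top N=I$. The part bilinear in $(\xi,w)$ equals $2\xi^\top Z_0w$, and it couples $\xi_t$ only with $\bar w_s$ for $s\ge t$. Hence $[Z_0]_+=0$, and block $(t,t+1)$ of $Z_0$ is $\Lambda_t^{-1/2}B^\top P_{t+1}$.

Each $P_t$ dominates $Q$ or $P$. Comparison with a stabilizing gain bounds all $P_t$ from above. This gives $\zeta$ and bounds the $K_t$. Finally, $(A+BK_t)^\top P_{t+1}(A+BK_t)\preceq P_t-Q$ gives uniform exponential decay of the closed loop, and hence $\Gamma_0$. ∎

For symmetric $S$, define $\mathcal G_SX:=[XS]_+$, and write $\mathcal G:=\mathcal G_\Sigma$. On $\mathcal C$ these operators are self-adjoint, and $\mathcal G$ has spectrum in $[\kappa^{-1},1]$. It is the population curvature of the risk. Let $\Sigma_t^+$ be the inverse of the covariance of blocks $0,\dots,t$, padded with zeros.

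**Proposition 4 (Gap formula).** *Let $Z:=Z_0+\alpha=N^\top M(\alpha)$, and let $g:=[Z\Sigma]_+$ have block rows $g_t$. Then*
$$\Delta(\alpha)=\sum_{t<T}\mathbb E\big\|\mathbb E[(Zw)_t\mid\mathcal F_t]\big\|^2=\sum_{t<T}\operatorname{tr}(g_t\Sigma_t^+g_t^\top)=\langle g,\mathcal G^{-1}g\rangle. \tag{2}$$

*Proof.* Since $N^\top N=I$, the loss is $\|\xi+Z_0w\|^2$ plus a term free of $\xi$. The best adapted choice is $\xi_t=-\mathbb E[(Z_0w)_t\mid\mathcal F_t]$, and Pythagoras gives the first equality. Gaussian conditioning gives $\mathbb E[(Zw)_t\mid\mathcal F_t]=g_t\Sigma_t^+w$, hence the second. On $\mathcal C$, the operator $\mathcal G^{-1}$ multiplies block row $t$ by $\Sigma_t^+$. ∎

**Takeaway.** Improving the controller requires the Newton step $\mathcal G^{-1}g$, which has order $T^2$ entries. Certifying it requires only the scalar $\langle g,\mathcal G^{-1}g\rangle$.

## 3 Chebyshev certificates

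We approximate $\mathcal G^{-1}$ by a polynomial and estimate each resulting moment without bias.

### 3.1 Curvature moments

Let $S_i=w_iw_i^\top$ and $E_i=S_i-\Sigma$. Gaussian trajectories with $\Sigma\preceq I$ satisfy
$$\mathbb E\langle X,E_i\rangle^2\le\nu\|X\|_F^2\qquad\text{for all }X\in\mathbb R^{d\times d}, \tag{3}$$
with $\nu=2$. For $2\le j\le n$, define
$$\theta_j:=\langle g,\mathcal G^{j-2}g\rangle,\qquad
\widehat\theta_j:=\binom nj^{-1}\sum_{i_1<\dots<i_j}\big\langle \mathcal G_{S_{i_1}}Z,\ \mathcal G_{S_{i_2}}\cdots\mathcal G_{S_{i_j}}Z\big\rangle .$$
Independence gives $\mathbb E\widehat\theta_j=\theta_j$. One backward pass through the sample, storing the running sum of products of each length, computes $\widehat\theta_2,\dots,\widehat\theta_k$ in $O(knTn_ud)$ operations.

Write $\|X\|_4:=\|XX^\top\|_F^{1/2}$ for the Schatten-4 norm. Causality enters the variance bound through the following case of Macaev's theorem [22], proved in Appendix A.1.

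**Lemma 5 (Causal truncation).** *$\|[X]_+\|_4\le2\|X\|_4$ for every $X$.*

**Proposition 6 (Variance of the moments).** *For any fixed $Z$, under (3) and $\Sigma\preceq I$,*
$$\sqrt{\operatorname{Var}\widehat\theta_j}\ \le\ v_j:=\frac{\|Z\|_4^2}{\sqrt d}\left[\Big(2+\sqrt{\nu jd/n}\Big)^j-2^j\right]. \tag{4}$$
*Moreover,*
$$\operatorname{Var}\widehat\theta_2\le\frac{4\nu\|Z\|_{\rm op}^2\,\theta_2}{n}+\frac{4\nu^2d\,\|Z\|_4^4}{n^2}. \tag{5}$$

*Proof.* Summing (3) over an orthonormal basis shows that every fixed linear map $\mathcal B$ on $d\times d$ matrices satisfies $\mathbb E\|\mathcal BE_i\|_F^2\le\nu\|\mathcal B\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm. In particular,
$$\mathbb E\|XE_i\|_F^2\le\nu d\,\|X\|_F^2. \tag{6}$$

Substitute $S_i=\Sigma+E_i$ in a summand of $\widehat\theta_j$. For a set $I$ of $s\ge1$ positions, let $F_I(E_1,\dots,E_s)$ be the term with centered matrices at those positions and $\Sigma$ elsewhere. Absorb the copies of $\mathcal G$ before the first and after the last position of $I$ into
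$$H=\mathcal G^aZ,\qquad H'=\mathcal G^{a'}Z,\qquad a+a'\le j-s.$$
By Lemma 5, $\|H\|_4\|H'\|_4\le2^{j-s}\|Z\|_4^2$. We claim
$$\mathbb EF_I^2\le\nu^sd^{s-1}\|H\|_4^2\|H'\|_4^2. \tag{7}$$

If $s=1$, then $F_I=\langle HE_1,H'\rangle$. The claim follows from (3) and $\|H^\top H'\|_F\le\|H\|_4\|H'\|_4$.

If $s\ge2$, then $F_I=\langle HE_1,\mathcal A(H'E_s)\rangle$. Here $\mathcal A$ is a product of deterministic contractions and the right multiplications by $E_2,\dots,E_{s-1}$. Its adjoint has the same form. Repeated use of (6) gives
$$\mathbb E\,\mathcal A^*\mathcal A\preceq(\nu d)^{s-2}\,\mathrm{Id},\qquad \mathbb E\,\mathcal A\mathcal A^*\preceq(\nu d)^{s-2}\,\mathrm{Id}.$$
Let $\mathcal H,\mathcal H'$ denote left multiplication by $H,H'$. Integrating over $E_1$ and $E_s$, and then applying Cauchy–Schwarz, we get
$$\begin{aligned}
\mathbb EF_I^2&\le\nu^2\,\mathbb E\|\mathcal H^*\mathcal A\mathcal H'\|_{\rm HS}^2
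=\nu^2\,\mathbb E\langle\mathcal H\mathcal H^*\mathcal A,\ \mathcal A\mathcal H'\mathcal H'^*\rangle_{\rm HS}\\
&\le\nu^2(\nu d)^{s-2}\|\mathcal H\mathcal H^*\|_{\rm HS}\|\mathcal H'\mathcal H'^*\|_{\rm HS}.
\end{aligned}$$
Since $\|\mathcal H\mathcal H^*\|_{\rm HS}=\sqrt d\,\|H\|_4^2$, this proves (7).

The contribution of $I$ to $\widehat\theta_j-\theta_j$ is a weighted average of $F_I(E_{i_1},\dots,E_{i_s})$ over increasing $s$-tuples. Distinct tuples give uncorrelated terms, because some centered factor occurs in only one of them. Each weight is at most the probability that a random $j$-subset of $\{1,\dots,n\}$ contains the tuple, hence at most $(j/n)^s$. The contribution therefore has $L^2$ norm at most
$$2^{j-s}(\nu jd/n)^{s/2}\,\|Z\|_4^2/\sqrt d .$$
Summing over nonempty $I$ gives (4).

For $j=2$, the same expansion gives
$$\operatorname{Var}\widehat\theta_2=\frac4n\,\mathbb E\langle Z^\top g,E_1\rangle^2+\binom n2^{-1}\mathbb EF_{\{1,2\}}^2 .$$
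Now (3) and (7) give (5). ∎

Observe that $\|Z\|_4^4\le\|M(\alpha)M(\alpha)^\top\|_F^2$. The right side is the sensitivity coefficient of [1], evaluated at the covariance ceiling. The quantity that controls the cost certificate there thus also controls the gap certificate.

### 3.2 From moments to certificates

Let $\kappa<\infty$, and let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$. Define
$$\eta:=\frac1{\mathsf T_{k-1}\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2}{q^{k-1}+q^{1-k}},\qquad
\chi(x):=\eta\,\mathsf T_{k-1}\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big).$$
Then $\chi(0)=1$, $|\chi|\le\eta$ on $[\kappa^{-1},1]$, and $(1+\eta)/(1-\eta)=c_k$. Write $(1-\chi(x))/x=\sum_{j=2}^kp_jx^{j-2}$, and put $\sigma:=\sum_{j=2}^k|p_j|v_j$.

**Corollary 7 (Explicit certificate).** *For every fixed response, every $\Sigma\in\mathcal S_\kappa$ and $n\ge k$, the statistic*
$$U_k:=\frac1{1-\eta}\Big(\sum_{j=2}^kp_j\widehat\theta_j+\frac\sigma{\sqrt\delta}\Big)$$
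*satisfies, with probability at least $1-\delta$,*
$$\Delta(\alpha)\le U_k\le c_k\Delta(\alpha)+\frac{2\sigma}{(1-\eta)\sqrt\delta}.$$

*Proof.* By (2) and the spectral theorem,
$$\sum_jp_j\theta_j=\big\langle g,\mathcal G^{-1}(\mathrm{Id}-\chi(\mathcal G))g\big\rangle\in\big[(1-\eta)\Delta(\alpha),\,(1+\eta)\Delta(\alpha)\big].$$
The estimate of this sum has standard deviation at most $\sigma$. Apply Chebyshev's inequality. ∎

The same proof covers any centered law satisfying (3), with covariance in $\mathcal S_\kappa$, if the gap is measured against the best linear response.

*Proof of Theorem 2(i).* We have $\|Z\|_{\rm op}\le\Gamma$, $\|Z\|_4^4\le\Gamma^4d$ and $d\le2n_xT$.

Suppose first that $\kappa<\infty$ and $\epsilon\ge1$. Then (4) gives
$$\sigma\le C_{k,\kappa}\Gamma^2\big((d/n)^{1/2}+(d/n)^{k/2}\big).$$
For $n\ge CT\epsilon^{-2/k}$ with $C$ large, we have $n\ge k$, and the remainder in Corollary 7 is at most $\epsilon$.

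Otherwise $n^\star\ge\max\{T,T/\epsilon\}$, so there are enough samples to whiten. Choose $\gamma\in(0,1)$ with $\kappa':=(1+\gamma)/(1-\gamma)=\sqrt c$. For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [23]. Hence the empirical covariance of half the sample satisfies $(1-\gamma)\Sigma\preceq\widehat\Sigma\preceq(1+\gamma)\Sigma$ with probability at least $1-\delta/2$.

Let $\mathsf L$ be the lower Cholesky factor of $\widehat\Sigma/(1-\gamma)$. On the other half, replace $(w,Z)$ by $(\mathsf L^{-1}w,Z\mathsf L)$. This preserves $Zw$ and the filtration, so it preserves (2). The new covariance lies in $\mathcal S_{\kappa'}$, which gives $\theta_2\le\Delta\le\kappa'\theta_2$. Also $\|Z\mathsf L\|_{\rm op}^2\le\kappa'\Gamma^2$.

By (5), Chebyshev's inequality and the arithmetic–geometric mean inequality,
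$$|\widehat\theta_2-\theta_2|\le\gamma\theta_2+C'd/n$$
with probability at least $1-\delta/2$. Thus $U=\kappa'(\widehat\theta_2+C'd/n)/(1-\gamma)$ satisfies $\Delta\le U\le c\Delta+C''d/n\le c\Delta+\epsilon$. ∎

## 4 Gaussian lower bounds

Throughout this section, $n_u<n_x$, $Z=Z_0$, and $T$ is large. We hide information about late disturbances in early ones. The hidden directions are random, so the sample reveals only low-order moments of the construction.

### 4.1 Hard ensembles

**Lemma 8 (Two subspaces).** *There are an integer $\tau<T$, a number $\omega>0$, and $\tau$-dimensional subspaces $V,W\subset\mathbb R^d$ such that:*

- *every $e\in V$ is supported on blocks $0,\dots,\tau$ and satisfies $Ze=0$;*
- *every $f\in W$ is supported on the later blocks, satisfies $(Zf)_t=0$ for $t<\tau$, and has $\|Zf\|^2=\omega\|f\|^2$.*

*Both $\tau/T$ and $\omega$ are bounded above and below by positive constants independent of $T$.*

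The proof is a dimension count, given in Appendix A.2.

Set $\lambda=(1+\kappa^{-1})/2$. Fix $1\le m\le\tau/2$ and a finitely supported law $\mu$ of pairs $(a,\varrho)$ with $a>0$ and $|\varrho|\le\bar\varrho\le1/2$. Draw $m$ independent pairs from $\mu$. Independently, draw uniformly random orthonormal systems $e_1,\dots,e_m\in V$ and $f_1,\dots,f_m\in W$. Let $\Sigma$ act on $\operatorname{span}(e_j,f_j)$ as
$$\begin{pmatrix}a_j&b_j\\ b_j&\lambda\end{pmatrix},\qquad b_j:=\varrho_j\sqrt{\lambda a_j}, \tag{8}$$
and as $\lambda I$ on the orthogonal complement of these planes. The *ensemble* of $\mu$ is the joint law of these variables and a sample of size $n$ from $\mathcal N(0,\Sigma)$.

**Lemma 9 (Gap in the ensemble).**
$$\omega\lambda\sum_j\varrho_j^2\le\Delta(0)\le\frac{\omega\lambda}{1-\bar\varrho^2}\sum_j\varrho_j^2 .$$

*Proof.* Since $Ze_j=0$, we have $Z\Sigma=\lambda Z+\sum_jb_jZf_je_j^\top$. The first term has zero causal part. The second is causal, and its block rows $t<\tau$ vanish. Hence $g=\sum_jb_jZf_je_j^\top$.

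The number $x^\top\Sigma_t^+x$ is the maximum of $2x^\top z-z^\top\Sigma z$ over $z$ supported on blocks $0,\dots,t$. Therefore $\Sigma_\tau^+\preceq\Sigma_t^+\preceq\Sigma^{-1}$ for $t\ge\tau$. On the vectors $e_j$, the two outer quadratic forms are diagonal, with entries $1/a_j$ and $1/(a_j(1-\varrho_j^2))$. Substitute into (2) and use $\|Zf_j\|^2=\omega$. ∎

The change-of-measure inequality behind PAC-Bayes bounds now limits how much of this gap any learner can remove.

**Lemma 10 (Limited improvement).** *In the ensemble, every learned linear response satisfies*
$$\mathbb E\max\{\Delta(0)-\Delta(\widehat\alpha),0\}\le\frac{24\,\omega\lambda\bar\varrho^2\,(nm\bar\varrho^2+1)}{\tau}.$$

*Proof.* Condition on all $(a_j,\varrho_j,e_j)$ and on any internal randomness of the learner. Let $\Sigma^\circ$ be obtained by setting every $\varrho_j$ to zero. It does not depend on $(f_j)$, and $\Sigma\succeq\Sigma^\circ/2$. Put
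$$\tilde g:=g(\Sigma^\circ)^{-1/2}=\sqrt\lambda\sum_j\varrho_jZf_je_j^\top ,$$
and write $\widehat\alpha(\Sigma^\circ)^{1/2}=s\widehat X$ with $\|\widehat X\|_F=1$. Then
$$\Delta(0)-\Delta(\widehat\alpha)=-2\langle g,\widehat\alpha\rangle-\operatorname{tr}(\widehat\alpha\Sigma\widehat\alpha^\top)\le-2s\langle\tilde g,\widehat X\rangle-\frac{s^2}2\le2\langle\tilde g,\widehat X\rangle^2. \tag{9}$$

Fix $X$ with $\|X\|_F=1$. Generate $(f_j)$ by applying a Haar orthogonal map $O$ of $W$ to a fixed system. Then $\langle\tilde g,X\rangle=\langle O,Y\rangle$ for a fixed $Y$ with $\|Y\|_F^2\le\omega\lambda\bar\varrho^2$.

Realize $O$ through the polar decomposition $G=O|G|$ of a $\tau\times\tau$ standard Gaussian matrix. By rotational invariance, $\mathbb E[G\mid O]=\gamma O$ with $\gamma=\mathbb E\operatorname{tr}|G|/\tau$. Since $\mathbb E\operatorname{tr}|G|^2=\tau^2$ and $\mathbb E\operatorname{tr}|G|^4\le3\tau^3$, Hölder's inequality gives $\gamma^2\ge\tau/3$. For $Y\ne0$, Jensen's inequality yields
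$$\mathbb E\exp\frac{\tau\langle\tilde g,X\rangle^2}{12\,\omega\lambda\bar\varrho^2}\le\mathbb E\exp\frac{\langle G,Y\rangle^2}{4\|Y\|_F^2}=\sqrt2. \tag{10}$$
The bound $\sqrt2$ is trivial for $Y=0$.

Consider the reference law under which the sample comes from $\mathcal N(0,\Sigma^\circ)$, independently of $(f_j)$. Under it, (10) also holds for $\widehat X$. The KL divergence of the true joint law from the reference law is
$$-\frac n2\sum_j\log(1-\varrho_j^2)\le nm\bar\varrho^2 .$$
The inequality $\mathbb E\phi\le\mathrm{KL}+\log\mathbb E_{\rm ref}\,e^\phi$ now gives $\mathbb E\langle\tilde g,\widehat X\rangle^2\le12\omega\lambda\bar\varrho^2(nm\bar\varrho^2+1)/\tau$. Combine this with (9). ∎

### 4.2 Replacing one block at a time

Write the block (8) as $\lambda(I+\Theta_j)$.

**Lemma 11 (Matched moments).** *Let $k\ge2$. Suppose $\|\Theta\|_{\rm op}\le r<1$ under both $\mu_0$ and $\mu_1$, and the moments $\mathbb E\,a^ib^l$ agree whenever $i+l<k$. If $8nr^2\le\tau$, the laws of the sample in the two ensembles satisfy*
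$$\mathrm{TV}\le2m\sqrt{\frac{k!}{1-r^2}}\left(\frac{4nr^2}{\tau}\right)^{k/2}.$$

*Proof.* Change the law of $(a_j,\varrho_j)$ from $\mu_0$ to $\mu_1$ for one index at a time. It suffices to bound each of the $m$ steps conditionally on all $(a_i,\varrho_i,e_i,f_i)$ with $i\ne j$.

The sample components along these conditioned vectors are independent of the rest and have the same law on both sides, so we discard them. After scaling, the rest has covariance $I+J\Theta J^\top$, where $J=[e\ f]$. The vectors $e,f$ are independent and uniform on the unit spheres of two orthogonal subspaces of dimension $\tau'=\tau-m+1\ge\tau/2$.

Take likelihood ratios with respect to a standard Gaussian sample. By Gaussian integration, the ratios for $(J,\Theta)$ and $(J',\Theta')$ have inner product
$$\det(I-J\Theta J^\top J'\Theta'J'^\top)^{-n/2}=\det(I_2-\Theta D\Theta'D)^{-n/2},$$
where $D=\operatorname{diag}(\langle e,e'\rangle,\langle f,f'\rangle)$. The integral converges because $r<1$. By Cauchy–Schwarz, the total variation $v$ of this step satisfies
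$$4v^2\le\iint\mathbb E_D\det(I_2-\Theta D\Theta'D)^{-n/2}\ d(\mu_0-\mu_1)(\Theta)\,d(\mu_0-\mu_1)(\Theta'),$$
with $J'$ an independent copy of $J$.

Expand $\det(I_2-z\Theta D\Theta'D)^{-n/2}$ in powers of $z$ and set $z=1$. The coefficient of $z^l$ is a polynomial of degree at most $l$ in $\Theta$, so it integrates to zero for $l<k$. Both eigenvalues of $\Theta D\Theta'D$ have modulus at most $r^2\|D\|_{\rm op}^2$. The coefficient is therefore bounded in absolute value by
$$\frac{(n)_l}{l!}\,r^{2l}\|D\|_{\rm op}^{2l},$$
where $(x)_l$ is the rising factorial. The moments of a spherical coordinate give
$$\mathbb E\|D\|_{\rm op}^{2l}\le\frac{2\,(1/2)_l}{(\tau'/2)_l}\le\frac{2\,l!}{(\tau/4)_l}.$$
Consequently
$$4v^2\le8\sum_{l\ge k}r^{2l}\frac{(n)_l}{(\tau/4)_l}.$$
The first term of the sum is at most $k!(4nr^2/\tau)^k$. The ratio of consecutive terms is at most $\max\{r^2,4nr^2/\tau\}\le\max\{r^2,1/2\}$. Hence $v^2\le4\,k!(4nr^2/\tau)^k/(1-r^2)$. Summing over the $m$ steps finishes the proof. ∎

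The restriction $m\le\tau/2$ is what makes this work. After all other blocks are revealed, the block being replaced is still hidden in a space of dimension proportional to $T$.

### 4.3 The staircase is sharp

*Proof of Theorem 2(ii) and (iii).* Suppose two ensembles $\mathbb P_0,\mathbb P_1$ supported on $\mathcal S_\kappa$ and a number $h$ satisfy
$$\mathbb P_0\big(c\Delta(0)+\epsilon<h\big)\ge0.9,\qquad \mathbb P_1\big(\Delta(\widehat\alpha)\ge h\big)\ge0.8. \tag{11}$$
Under (1), the event $\{U\ge h\}$ has probability at most $0.2$ under $\mathbb P_0$ and at least $0.7$ under $\mathbb P_1$. The sample laws must then have $\mathrm{TV}\ge1/2$. We contradict this in three cases, taking $\gamma_0$ small and $T_0$ large.

*Case 1: the bound $T/\epsilon$, and part (iii).* Take $m=\lfloor\tau/2\rfloor$ and $a=\lambda$. Let $\varrho=0$ under $\mu_0$, and let $\varrho=\pm\bar\varrho$ with a fair sign under $\mu_1$, where $\omega\lambda m\bar\varrho^2=4\epsilon$. Since $\bar\varrho^2\asymp\epsilon/T\le\gamma_0$, both ensembles are admissible.

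Put $h=2\epsilon$. By Lemma 9, $\Delta(0)=0$ under $\mathbb P_0$ and $\Delta(0)\ge2h$ under $\mathbb P_1$. Lemma 10 and Markov's inequality give
$$\mathbb P_1\big(\Delta(\widehat\alpha)<h\big)\le48(n\bar\varrho^2+1)/\tau. \tag{12}$$
This is at most $0.2$ when $n<\gamma_0T^2/\epsilon$, which proves (iii) and (11). If $n<\gamma_0T/\epsilon$, Lemma 11 with $k=2$ and $r=\bar\varrho$ gives $\mathrm{TV}\le Cn\epsilon/T<1/2$.

*Case 2: the bound $T\epsilon^{-2/k}$, for $3\le k<\infty$ and $\epsilon\ge1$.* Since $c<c_{k-1}(\kappa)$, we can choose $[a_-,a_+]\subset(\kappa^{-1},1)$ with $c':=c_{k-1}(a_+/a_-)>c$. Let $\chi$ be the Chebyshev polynomial of degree $k-2$ for this interval, normalized by $\chi(0)=1$. At its extremal points $x_0<\dots<x_{k-2}$ we have $\chi(x_i)=(-1)^i\eta'$, where $(1+\eta')/(1-\eta')=c'$.

Give $x_i$ the weight $\prod_{l\ne i}|x_i-x_l|^{-1}$. Let $\pi_1$ and $\pi_0$ be the normalized measures on the even-indexed and odd-indexed points, respectively. The divided difference of order $k-2$ annihilates polynomials of degree at most $k-3$. Hence the two normalizing constants coincide, and $\pi_0,\pi_1$ have equal moments up to degree $k-3$. Applying this to $(1-\chi(x))/x$ gives
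$$\int x^{-1}d\pi_1=c'\int x^{-1}d\pi_0. \tag{13}$$

For $s\in\{0,1\}$, define $\mu_s$ as an equal mixture of two components. In the first, $a\sim\pi_s$ and $b=\pm\beta$ with a fair sign. In the second, $a\sim\pi_{1-s}$ and $b=0$. The moments $\mathbb E\,a^ib^l$ with $i+l<k$ agree:

- for $l=0$, the law of $a$ is the same;
- for odd $l$, both moments vanish;
- for even $l\ge2$, we have $i\le k-3$.

Put $\bar\varrho^2=\beta^2/(\lambda a_-)$. Fix $\beta>0$ so small that the blocks (8) have spectrum in $[\kappa^{-1},1]$, $\bar\varrho\le1/2$, and $c/(1-\bar\varrho^2)<c'$. By (13), the numbers $\rho_s:=\mathbb E_{\mu_s}\varrho^2$ satisfy $\rho_1=c'\rho_0$. Hence
$$4\gamma:=\rho_1-\frac{c\rho_0}{1-\bar\varrho^2}>0 .$$

Let $m=\lceil C_1\epsilon\rceil$ and $h=\omega\lambda m(\rho_1-2\gamma)$. For a large constant $C_1$ we have $\epsilon\le\omega\lambda m\gamma$. Lemma 9 and Chebyshev's inequality also give
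$$\mathbb P_0\big(c\Delta(0)<\omega\lambda m(\rho_1-3\gamma)\big)\ge0.9,\qquad
\mathbb P_1\big(\Delta(0)\ge\omega\lambda m(\rho_1-\gamma)\big)\ge0.9 .$$
For small $\gamma_0$, the requirement $m\le\tau/2$ holds.

Suppose $n<\gamma_0T\epsilon^{-2/k}$. By Lemma 10, the learner improves on $\alpha=0$ by more than $\omega\lambda m\gamma$ with probability at most $24(n+1)/(\gamma\tau)\le0.1$. Thus (11) holds. However, Lemma 11 with $r=(\kappa-1)/(\kappa+1)$ gives
$$\mathrm{TV}\le C\epsilon\,(n/T)^{k/2}\le C\gamma_0^{k/2}<1/2 .$$

*Case 3: the bound $T$, for $\kappa=\infty$.* Take $m=\lfloor\tau/2\rfloor$ and a deterministic $a\in(0,1/2]$. Let $\varrho=0$ under $\mu_0$ and $\varrho=1/2$ under $\mu_1$. Put $h=\omega\lambda m/8$, which exceeds $\epsilon$ for small $\gamma_0$. Then (12) holds again, so (11) holds for $n<\gamma_0T$, uniformly in $a$.

Let $X\in\mathbb R^{\tau\times n}$ hold the $V$-coordinates of the sample, and let $X'$ hold the others. Both sample laws are invariant under orthogonal maps of $V$. Their total variation therefore equals that of $(X^\top X,X')$. We can write
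$$X^\top X=\Omega+aY^\top Y,$$
where $Y$ contains the standardized coordinates along the $e_j$. The law of $(Y,X')$ does not depend on $a$. The matrix $\Omega$ is independent of $(Y,X')$ and is Wishart with $\tau-m\ge n$ degrees of freedom, so it has a density.

Translation is continuous in $L^1$. By dominated convergence, $(X^\top X,X')$ tends to $(\Omega,X')$ in total variation as $a\downarrow0$. The limit law is the same in both ensembles, because $X'$ has independent $\mathcal N(0,\lambda)$ entries in each. Thus $\mathrm{TV}<1/2$ for small $a$.

Together, the three cases give $n\ge\gamma_0n^\star$. ∎

## 5 Learned responses and unknown plants

Corollary 7 applies to a response learned from separate data, by conditioning on that data. For finite $\kappa$, a PAC-Bayes mean response [1] with bounded gain can thus be given a $(\kappa,\gamma T)$-certificate from $O(1/\gamma)$ held-out trajectories, for any $\gamma\le1$ and any horizon.

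Conversely, Theorem 2(ii) also covers algorithms that certify the average gap of a posterior over affine responses. Passing to the posterior mean cannot increase the gap, by convexity. Removing the offset cannot increase it either, since the disturbance is centered.

We now drop the assumption that $(A,B)$ is known, so the disturbances can no longer be reconstructed exactly. A *rollout* applies $\bar u_t=K\bar x_t+\xi_t$, with a probing signal $\xi$ of our choice, and records only states and inputs. Write $\Delta(K)$ for the gap of the static gain $K$.

**Theorem 12 (Unknown plant).** *Let $\kappa<\infty$, $k\ge2$ and $c>c_k$. Fix $K$ and a known compact set $\mathcal P$ of controllable pairs $(A,B)$ for which $A+BK$ is Schur stable. There is a constant $C$, independent of $T$ and $\epsilon$, with the following property. If $T\ge2n_x$, $0<\epsilon\le T$ and*
$$n\ge CT\max\{\epsilon^{-1},\epsilon^{-2/k}\},$$
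*then there is a statistic $U$ of $2n$ rollouts such that*
$$\mathbb P\big(\Delta(K)\le U\le c\Delta(K)+\epsilon\big)\ge0.9\qquad\text{for all }(A,B)\in\mathcal P,\ \Sigma\in\mathcal S_\kappa .$$

The proof is in Appendix A.3. Instrumental variables identify the plant at rate $(nT)^{-1/2}$ despite the correlated noise, and this moves $\sqrt{\Delta(K)}$ by only $O(n^{-1/2})$.

The rate is again sharp in general for $c_k<c<c_{k-1}$. If $P$ solves the algebraic Riccati equation, the LQR gain is static. Rollouts of a known plant can be simulated from disturbance trajectories, so Theorem 2(ii) applies to that gain when $n_u<n_x$.

## 6 Double-integrator example

The double integrator of [1] has two states and one input, so all parts of Theorem 2 apply. Take $\kappa=4$ and $\epsilon=\gamma T$ for a small fixed $\gamma$. Then $q=1/3$, and the sample complexity grows with the horizon as follows.

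| Task | Trajectories |
|---|---|
| Certify LQR, $c\ge4$ | $\Theta(1)$ |
| Certify LQR, $25/16\le c<4$ | $\Theta(T^{1/3})$ |
| Certify LQR, $196/169\le c<25/16$ | $\Theta(T^{1/2})$ |
| Certify LQR, $1681/1600\le c<196/169$ | $\Theta(T^{3/5})$ |
| Learn a linear response with gap at most $\epsilon$ | $\Omega(T)$ |
| Certify LQR with $\kappa=\infty$ instead, any $c>1$ | $\Theta(T)$ |

For instance, $T^{0.33}$ trajectories give no better fixed factor than a large constant number does, while $T^{0.34}$ reduce the factor from $4$ to $25/16$. These entries are consequences of the theorem as $T\to\infty$, not simulation results.

## 7 Conclusion

Under well-conditioned Gaussian disturbances with unknown temporal correlation, the optimality gap of a linear controller with bounded gain can be certified from $o(T)$ trajectories, to any fixed factor and any fixed tolerance per time step. For plants with fewer inputs than states, the optimal rate is $T\max\{\epsilon^{-1},\epsilon^{-2/k}\}$, with $k$ set by explicit Chebyshev thresholds. Learning requires at least order $T^2/\epsilon$ trajectories.

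The constants depend on $\kappa$ and $c$ and have not been optimized, and the spectral bounds must be known. The upper bounds also hold when $n_u\ge n_x$, but we have not determined whether the same thresholds are sharp there.

## A Extended Proofs

### A.1 Proof of Lemma 5

Let $X_+=[X]_+$ and $X_-=X-X_+$. The matrix $X_+X_-^\top$ is strictly block lower triangular. Hence
$$H:=\begin{pmatrix}0&X_+\\X_-^\top&0\end{pmatrix}\qquad\text{satisfies}\qquad\operatorname{tr}H^4=2\operatorname{tr}\big((X_+X_-^\top)^2\big)=0 .$$
Put $Y=H+H^\top$ and $Y'=H-H^\top$, and expand $\operatorname{tr}(Y+Y')^4=0$. Terms odd in the skew matrix $Y'$ vanish. By Hölder's inequality,
$$\|Y\|_4^4+\|Y'\|_4^4=-4\operatorname{tr}(Y^2Y'^2)-2\operatorname{tr}(YY'YY')\le6\|Y\|_4^2\|Y'\|_4^2 .$$
The nonzero singular values of $Y$ and $Y'$ are those of $X$ and $X_+-X_-$, each repeated twice. Thus $\|X_+-X_-\|_4\le\sqrt6\,\|X\|_4$, and so $\|X_+\|_4\le\frac{1+\sqrt6}2\|X\|_4\le2\|X\|_4$. ∎

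### A.2 Proof of Lemma 8

By Lemma 3, $\|Z\|_{\rm op}\le\Gamma_0$ and $\zeta T\le\|Z\|_F^2\le\Gamma_0^2Tn_u$. Set
$$\tau=\Big\lfloor\frac{\zeta T}{16n_x\Gamma_0^2}\Big\rfloor\le\frac T{16},\qquad\omega_0=\frac{\zeta}{2n_u}.$$

If $e$ is supported on blocks $0,\dots,\tau$, then $(Ze)_t=0$ for $t\ge\tau$, because $[Z]_+=0$. The other rows impose $\tau n_u$ conditions on $(\tau+1)n_x$ coordinates. Since $n_u<n_x$, this leaves room for $V$.

Squared singular values below $\omega_0$ contribute at most $\zeta T/2$ to $\|Z\|_F^2$. The remaining right singular vectors therefore span a space of dimension at least $\zeta T/(2\Gamma_0^2)\ge8n_x\tau$. Within it, require that $f$ vanish on blocks $0,\dots,\tau$ and that $(Zf)_t=0$ for $t<\tau$. These are at most $3n_x\tau$ conditions, so a subspace of dimension $2\tau$ satisfies them.

Diagonalize $\|Zf\|^2$ on that subspace, with eigenvalues $\Gamma_0^2\ge s_1\ge\dots\ge s_{2\tau}\ge\omega_0$, and put $\omega=s_\tau$. For each $i\le\tau$, the plane spanned by eigenvectors $i$ and $\tau+i$ contains a unit vector with $\|Zf\|^2=\omega$. These $\tau$ vectors are mutually orthogonal, as are their images under $Z$. Their span is the required $W$. ∎

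### A.3 Proof of Theorem 12

Constants below are uniform in $T$, $\Sigma$ and the plant. By compactness, the powers of $A+BK$ decay exponentially, uniformly over $\mathcal P$. All closed-loop maps therefore have bounded operator norm. By the resolvent identity, they are also Lipschitz on $\mathcal P$.

*Identification.* In the first $n$ rollouts, let $\xi$ be standard Gaussian and independent of $w$. For $n_x\le t<T$, put
$$\phi_t=(\bar x_t,\bar u_t),\qquad\iota_t=(\xi_t,\dots,\xi_{t-n_x}).$$
With $A_K=A+BK$,
$$\mathbb E\,\bar x_t\iota_t^\top=[\,0\ \ B\ \ A_KB\ \cdots\ A_K^{n_x-1}B\,],\qquad\mathbb E\,(\bar u_t-K\bar x_t)\iota_t^\top=[\,I\ \ 0\ \cdots\ 0\,].$$
Thus $\Psi:=\mathbb E\,\phi_t\iota_t^\top$ does not depend on $t$. By controllability and compactness, it has full row rank with least singular value bounded below. Also $\Psi_+:=\mathbb E\,\bar x_{t+1}\iota_t^\top=[A\ B]\Psi$.

Estimate $\Psi$ and $\Psi_+$ by averaging over times and rollouts. Within one rollout, each entry of the time average is a quadratic form in the Gaussian vector $(w,\xi)$. Its matrix has size $O(T)$ and operator norm $O(1/T)$, so its variance is $O(1/T)$. With probability at least $0.95$, both estimates therefore have error $O(\vartheta)$, where $\vartheta=(nT)^{-1/2}$.

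Let $(\widehat A,\widehat B)$ minimize $\|\widehat\Psi_+-[A'\ B']\widehat\Psi\|_F$ over $(A',B')\in\mathcal P$. For large $C$, $\vartheta$ is small and the least singular value of $\widehat\Psi$ is bounded below. The true pair has residual $O(\vartheta)$, so $(\widehat A,\widehat B)$ is within $O(\vartheta)$ of it. Condition on a first batch for which this holds.

*The fitted problem.* In the other $n$ rollouts, take $\xi=0$. Form $\widehat w$ from $\bar x_0$ and the residuals $\bar x_{t+1}-\widehat A\bar x_t-\widehat B\bar u_t$. Then $\widehat w=Jw$, where $J$ is block lower triangular with identity diagonal and $\|J-I\|_{\rm op}=O(\vartheta)$. Hence $\widehat w$ generates the same filtration as $w$.

Driven by $\widehat w$ under the gain $K$, the fitted plant produces the same trajectory $y$ as the true plant. Let $\widehat\Delta$ be the gap of $K$ in this fitted problem, and write $\Delta=\Delta(K)$.

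Let $N_K$ map an injected input $\xi$ to the weighted trajectory of the true loop. Since $L^\star=\inf_\xi\mathbb E\|y+N_K\xi\|^2$ over adapted $\xi$,
$$\sqrt\Delta=\sup_{\xi\ne0\text{ adapted}}\frac{\mathbb E\langle y,N_K\xi\rangle}{\|N_K\xi\|_{L^2}}.$$
The same formula gives $\sqrt{\widehat\Delta}$, with the fitted map $\widehat N_K$. Both maps are bounded below, because $\xi_t=\bar u_t-K\bar x_t$ and the weights are positive definite. They differ by $O(\vartheta)$ in operator norm, so the corresponding unit vectors in $L^2$ differ by $O(\vartheta)$. As $\mathbb E\|y\|^2=O(T)$,
$$\big|\sqrt\Delta-\sqrt{\widehat\Delta}\big|^2\le C_2/n. \tag{14}$$

*Certification.* Since $c>c_k(\kappa)$, we can choose $s>1$ and $\gamma\in(0,1]$ such that $c':=c_k(s^2\kappa)$ satisfies $(1+\gamma)^2c'\le c$. For small $\vartheta$, the covariance of $\widehat w/\sqrt s$ lies in $\mathcal S_{s^2\kappa}$. Apply Theorem 2(i) to the fitted plant and rescale. This gives a statistic $U'$ with
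$$\widehat\Delta\le U'\le c'\widehat\Delta+\epsilon/4$$
with probability at least $0.95$.

By (14), each of $\Delta,\widehat\Delta$ is at most $1+\gamma$ times the other plus $\epsilon':=(1+\gamma^{-1})C_2/n$. Therefore $U:=(1+\gamma)U'+\epsilon'$ satisfies
$$\Delta\le U\le c\Delta+\epsilon/2+(c+1)\epsilon'.$$
Since $n\ge C/\epsilon$, the last term is at most $\epsilon/2$ for large $C$. The two failure probabilities sum to at most $0.1$. ∎
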